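# THE NUMBER OF CONJUNCTS AND THE STRENGTH OF THE HULL-RELAXATION FOR SET COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas's hierarchy leads from the linear programming relaxation of a discrete problem to its convex hull by merging conjuncts two at a time. We ask how strong the relaxation is when $k$ conjuncts are left, and whether it matters which ones were merged. We study this for set covering with nonnegative costs and $n\ge3$ columns, written with one disjunction per row and with the bounds on the variables in every conjunct.

If the rows are shuffled at random, independently of the costs, then with probability at least $1-1/n$ the ratio of the optimum to the bound is at most $\ln k+\ln\ln n+5$, for all $k$ at once. Merges chosen from the data achieve $\ln k+2$. For large $k$, no choice that keeps the conjuncts balanced can guarantee less than $\ln k-3\ln\ln k-2$. The dependence on $n$ cannot be removed: for fixed $k$ and growing $n$, the worst expected ratio for $k$ random conjuncts of equal size tends to $k$. For large $n\ge k$ we determine this worst ratio up to a factor $O(\ln\ln\ln n)$. A similar upper bound holds for simple plant location.

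## 1. Introduction

A hierarchy of relaxations offers better bounds at the price of larger linear programs, and to use one we need to know the rate of exchange. Balas [3] writes a feasible set as an intersection of unions of polyhedra, called a *regular form*. A *basic step* merges two of the conjuncts into one, and the *hull-relaxation* replaces each conjunct by its convex hull. He shows that basic steps never weaken the hull-relaxation, and that it is exact once a single conjunct remains.

This suggests a quantitative question. *How good is the bound when $k$ conjuncts remain, and must the basic steps be chosen with care?* We take up the question for set covering, one of the examples in Section 2 of [3]. With $m$ rows the hierarchy begins at $k=m$ with the linear programming bound. There the ratio of the optimum to the bound is at most $1+\ln m$ [6], [12].

Later work on basic steps has produced rules for selecting them [14] and estimates, computed from the instance at hand, of the gain from a given step [13]. The only a priori estimate in terms of $k$ that we know of is the ratio $k$ itself. Bounds of this kind for covering problems, with tight examples, appear in Dey, Molinaro and Wang [9]. Other strengthening procedures built on the covering clauses have been measured by the pitch of the inequalities they imply [10].

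A second line of work concerns subexponential approximation. Cygan, Kowalik and Wykurz [8] obtain the ratio $1+\ln k$ by running the greedy heuristic and covering the last $m/k$ rows optimally. Chlamtáč, Friggstad and Georgiou [5] obtain a ratio of about $\ln(m/d)$ from $d$ Lovász–Schrijver rounds, provided the objective function is first made into a constraint. They also show that without this device even the Sherali–Adams hierarchy retains a ratio of $(1-\varepsilon)\ln m$ after linearly many rounds; see also [1].

In this paper we show that the hierarchy of [3] needs no such device, and that its steps can be taken without looking at the costs or the matrix. Random basic steps give the ratio $\ln k+\ln\ln n+5$ with high probability. Thus if $n$ is polynomial in $m$ and $k=m^\alpha$, $0<\alpha<1$, the ratio is at most $(\alpha+o(1))\ln m$. Up to the $o(1)$, no balanced choice of steps has a better guarantee. With very many columns the picture changes: random steps can leave a ratio close to $k$, while chosen steps still give $\ln k+2$.

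Section 2 describes the regular forms of the problem. Section 3 treats random basic steps, and Section 4 the best possible ones. Section 5 constructs the problems that separate the two. Section 6 illustrates the method on simple plant location.

## 2. Regular Forms of the Set Covering Problem

Let $A$ be a 0-1 matrix without zero rows, with row set $M$ and column set $N$, where $|M|=m$ and $|N|=n\ge3$. Let $N_i=\{j\mid a_{ij}=1\}$, and let $c\ge0$ be a cost vector. A set $C\subseteq N$ *covers* $R\subseteq M$ if it meets $N_i$ for every $i\in R$. Its cost is $c(C)=\sum_{j\in C}c_j$.

We start from the conjunctive normal form with one disjunction per row. As in [3], a parallel basic step puts the bounds $x\in K=[0,1]^n$ into every conjunct. The conjuncts are then

$$D_i=\Big\{x\in K\ \Big|\ \bigvee_{j\in N_i}(x_j\ge1)\Big\},\qquad i\in M.$$

Further basic steps produce conjuncts $\bigcap_{i\in R}D_i$. Each is a union of faces of $K$, and its convex hull is

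$$P(R)=\operatorname{conv}\{\text{incidence vectors of covers of }R\}.$$

Since supersets of covers are covers, $x\in P(R)$ and $x\le x'\in K$ imply $x'\in P(R)$.

A regular form with $k$ conjuncts is thus a partition $\Pi$ of $M$ into $k$ *blocks*. Its hull-relaxation gives the bound

$$z(\Pi)=\min\Big\{cx\ \Big|\ x\in\bigcap_{R\in\Pi}P(R)\Big\}.$$

A *hierarchy* is a sequence $\Pi_m,\dots,\Pi_1$ in which $\Pi_k$ has $k$ blocks and each partition arises from the preceding one by merging two blocks. Writing $z_{LP}$ for the linear programming bound and $z^*$ for the optimum, we have

$$z_{LP}=z(\Pi_m)\le\dots\le z(\Pi_1)=z^*.$$

The size of a relaxation is governed by its largest block. Consider the acyclic network with nodes $(j,Q)$, $0\le j\le n$, $Q\subseteq R$, where $Q$ records the rows covered after deciding on columns $1,\dots,j$. Covers of $R$ are the paths from $(0,\emptyset)$ to $(n,R)$. Hence a form with $k$ blocks of at most $b$ rows has a linear program with $O(kn2^b)$ variables and constraints.

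We call a partition into $k$ blocks *balanced* if no block has more than $2m/k$ rows. The *price* of row $i$ is $p_i=\min\{c_j\mid j\in N_i\}$. We write $p(U)=\sum_{i\in U}p_i$ and $p_{\max}=\max_i p_i$.

**Lemma 2.1.** Every block of $\Pi$ has a cover of cost at most $z(\Pi)$. Consequently
$$z^*\le|\Pi|\,z(\Pi),\qquad p_{\max}\le z_{LP},\qquad z^*\le n\,z_{LP}.$$

*Proof.* An optimal point of the relaxation is a convex combination of covers of the block, and one of these costs no more than the point does. The union of such covers over all blocks gives the first inequality. The second is the case of one-row blocks. For the third, take a cheapest column for each row. This uses at most $n$ columns, each of cost at most $p_{\max}$. ∥

An unfortunate partition can make the ratio linear in $k$.

**Example 2.2.** Let the rows be the nonzero vectors $a\in GF(2)^k$, and the columns all vectors $h\in GF(2)^k$, with unit costs. Column $h$ covers row $a$ if $a\cdot h=1$. A set of columns is a cover exactly when it spans the space, so $z^*=k$.

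Let $R_l$ consist of the rows whose first nonzero coordinate is the $l$-th. Every pair $\{h,h+e_l\}$ covers $R_l$. Averaging over $h$ shows that the vector with all entries $2^{1-k}$ lies in $P(R_l)$ for every $l$. Thus $z(\{R_1,\dots,R_k\})\le2$.

## 3. Basic Steps Taken at Random

The idea is that a cheap cover of a random block leaves uncovered only rows of small total price. For unit costs this is a sampling argument familiar from [4] and [7]. For general costs a cheap cover may contain a great many columns, so we apply the argument separately at each price level.

**Lemma 3.1.** Let $R$ be a uniformly random subset of $M$ of a given size $b\ge m/k$. With probability at least $1-e\,n^{-4}$, the set $U$ of rows left uncovered by any cover $C$ of $R$ satisfies

$$p(U)\le k\ln n\,\big(c(C)+5p_{\max}\big).\tag{3.1}$$

*Proof.* For $\tau\ge0$ let $M_\tau=\{i\mid p_i>\tau\}$. The prices take at most $n$ values, so there are at most $n$ distinct nonempty sets $M_\tau$. For $D\subseteq N$ let $V(\tau,D)$ be the set of rows of $M_\tau$ not covered by $D$.

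A fixed set $V$ is disjoint from $R$ with probability at most $(1-b/m)^{|V|}\le e^{-|V|/k}$. Hence the probability that some $V(\tau,D)$ with more than $k(|D|+5)\ln n$ elements is disjoint from $R$ is at most

$$n\sum_{d=0}^n\binom nd n^{-d-5}\le e\,n^{-4}.$$

Suppose this does not happen. Let $C$ cover $R$, and put $C_\tau=\{j\in C\mid c_j>\tau\}$. Every column that covers a row of $M_\tau$ costs more than $\tau$. Therefore $U\cap M_\tau=V(\tau,C_\tau)$. This set is disjoint from $R$, so

$$|U\cap M_\tau|\le k(|C_\tau|+5)\ln n.$$

Integrating over $0\le\tau<p_{\max}$ gives (3.1). ∥

The next lemma is the standard rounding with alterations; see [2] for the method.

**Lemma 3.2.** For every $U\subseteq M$ and $\lambda\ge0$, some cover of $U$ costs at most $\lambda z_{LP}+e^{-\lambda}p(U)$.

*Proof.* Let $\bar x$ solve the linear program. Choose each column $j$ independently with probability $1-e^{-\lambda\bar x_j}\le\lambda\bar x_j$. A given row stays uncovered with probability at most $e^{-\lambda}$. Add a cheapest column for each such row of $U$, and take expectations. ∥

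**Theorem 3.3.** Fix $A$, $c$ and a hierarchy. Let $\Pi_m,\dots,\Pi_1$ be the image of this hierarchy under a uniformly random permutation of the rows. With probability at least $1-1/n$,

$$z^*\le(\ln k+\ln\ln n+5)\,z(\Pi_k)\qquad\text{for all }k=1,\dots,m.\tag{3.2}$$

*Proof.* First fix $k$ and write $z=z(\Pi_k)$. Select a largest block of the $k$-block partition before permuting. Its image $R$ is a uniformly random set of at least $m/k$ rows.

Suppose the conclusion of Lemma 3.1 holds for $R$. By Lemma 2.1, $R$ has a cover $C$ with $c(C)\le z$, and $p_{\max}\le z$. So the rows left uncovered by $C$ have total price at most $6kz\ln n$. Apply Lemma 3.2 to these rows with $\lambda=\ln(6k\ln n)$. Together with $C$ this gives

$$z^*\le\big(2+\ln(6k\ln n)\big)\,z(\Pi_k).\tag{3.3}$$

With probability at least $1-2e\,n^{-3}\ge1-1/n$, inequality (3.3) holds for all the values $k'=\min\{m,2^t\}$, $t=1,\dots,2n$. If $2\le k\le2^{2n}$, one of these values satisfies $k\le k'<2k$. Then $z(\Pi_{k'})\le z(\Pi_k)$, and (3.2) follows because $2+\ln12<5$.

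If $k>2^{2n}$, then $\ln k>n$, and (3.2) follows from $z^*\le nz_{LP}$. The case $k=1$ is trivial. ∥

The theorem covers the rule that merges a uniformly random pair of conjuncts at each step, since the resulting distribution is invariant under permutations of the rows. It also shows that random blocks of $\lceil d\ln n\rceil\le m$ rows, $d\ge1$, give the ratio $\ln(m/d)+O(1)$ with a linear program of size $m\,n^{O(d)}$. This is the rate of exchange of [5], obtained with constraints that do not involve $c$.

**Remark.** The costs must be fixed before the partition is drawn. In Example 2.2, repeat every row $3k^2$ times and give each copy an additional column that covers it alone. With high probability each of $k$ random blocks of equal size contains a copy of every row. Now give cost $k$ to the additional column of a copy if it lies in the $l$-th block and is a copy of a row of $R_l$, for some $l$. Give cost 0 to the other additional columns. Then $z^*=k$ and $z(\Pi)\le2$, although $\ln\ln n=O(\ln k)$.

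The choice of normal form is essential too. The other form listed in [3] consists of the linear inequalities and the disjunctions $x_j\le0\vee x_j\ge1$. There the basic steps partition the *columns* into sets $J_1,\dots,J_k$. With all the inequalities put into every conjunct, the conjuncts are

$$\{x\in K\mid Ax\ge\mathbf 1,\ x_j\in\{0,1\},\ j\in J_l\},\qquad l=1,\dots,k.\tag{3.4}$$

**Theorem 3.4.** Let $k\ge2$, and suppose every $J_l$ contains a copy of every column of $A$. Then the hull-relaxation of (3.4) has value at most $\frac{k}{k-1}z_{LP}$.

*Proof.* Take an optimal solution $\bar x$ of the linear program that uses one copy of each column. Let $x$ give the value $\bar x_j/(k-1)$ to one copy of $j$ in each $J_l$, and 0 to the others. The entries outside any one $J_l$ already satisfy $Ax\ge\mathbf 1$. Thus the entries inside $J_l$ may be replaced by arbitrary 0-1 values, and $x$ lies in the convex hull of the $l$-th conjunct. ∥

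Repeating every column, with its cost, $O(k\ln(kn))$ times changes neither $z^*$ nor $z_{LP}$. It makes the hypothesis hold with high probability for $k$ random sets of equal size. So in this form random steps may leave half of the original ratio even when only two conjuncts remain.

## 4. Basic Steps Chosen from the Data

Given a numbering of the rows, define the *sweep hierarchy* as follows. Merge the first block with the second, then the third with the fourth, and so on. Repeat such sweeps until one block remains.

When $k$ blocks are left, the first is a largest one and is of the form $\{1,\dots,b\}$, so $b\ge m/k$. All other blocks but the last have at least $b/2$ rows, so $m\ge kb/2$. Every partition in this hierarchy is therefore balanced.

The next result adapts the algorithm of [8] to the hierarchy.

**Theorem 4.1.** Given $A$ and $c$, one can number the rows in polynomial time so that the sweep hierarchy satisfies $z^*\le(\ln k+2)\,z(\Pi_k)$ for all $k$.

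*Proof.* Run the greedy heuristic, which always takes a column of least cost per newly covered row. Number the rows in the reverse of the order in which they are covered.

When $t$ rows are uncovered, averaging over an optimal fractional solution shows that the least cost per row is at most $z_{LP}/t$. A step that leaves $t'$ rows therefore costs at most $z_{LP}(t-t')/t$. This is at most $z_{LP}$, and at most $z_{LP}\ln(t/t')$ if $t'>0$.

Let $\{1,\dots,b\}$ be the first block of $\Pi_k$. Stop the heuristic as soon as at most $b$ rows are uncovered. The cost so far is at most $z_{LP}(\ln(m/b)+1)\le z_{LP}(\ln k+1)$. The remaining rows lie in the first block, and Lemma 2.1 covers them at cost at most $z(\Pi_k)$. ∥

To show that the leading term cannot be improved we use sparse random matrices, of the kind used against other hierarchies in [1] and [5].

**Theorem 4.2.** There is a constant $k_0$ such that, for all $m\ge k\ge k_0$, some problem with $m$ rows, at most $m$ columns and unit costs satisfies

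$$z^*\ge(\ln k-3\ln\ln k-2)\,z(\Pi)$$

for every $\Pi$ whose blocks have at most $2m/k$ rows.

*Proof.* Put
$$L=\lceil\ln k\rceil,\quad f=L^2,\quad b=2m/k,\quad w=\lceil e^3Lb\rceil,\quad n=fw.$$
Then $w\le42Lm/k$, and $n\le m$ for large $k$. Form each $N_i$ by drawing $f$ columns uniformly and independently.

(i) We first show that, with probability greater than $1/2$, any $s\le b$ rows together contain at least $(f-L)s$ columns.

For a fixed set of $s$ rows, each of the $fs$ draws repeats an earlier one with conditional probability at most $s/w$. The probability of $Ls$ or more repetitions is at most

$$\binom{fs}{Ls}\Big(\frac sw\Big)^{Ls}\le\Big(\frac{eLs}{w}\Big)^{Ls}\le\Big(\frac{s}{e^2b}\Big)^{Ls}\le\Big(\frac{s}{k^2b}\Big)^{s}.$$

There are at most $(em/s)^s$ sets of $s$ rows. The total probability of failure is thus at most $\sum_{s\ge1}(e/(2k))^s<1/2$.

(ii) Let $\gamma=\ln k-3\ln L$. We next show that, with probability greater than $1/2$, $z^*>\gamma w$.

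A fixed set of $\lfloor\gamma w\rfloor$ columns misses a given row with probability at least

$$(1-\gamma/f)^f\ge e^{-\gamma-\gamma^2/f}\ge L^3/(ek).$$

The number of such sets is at most $(ef/\gamma)^{\gamma w}\le\exp(Lw\ln(eL^2))$. So the probability that one of them is a cover is at most

$$\exp\Big(-\frac mk\big(L^3/e-42L^2\ln(eL^2)\big)\Big),$$

which is less than $1/2$ for large $k$.

(iii) Fix a matrix with both properties, and let $|R|\le b$. By (i) and Hall's theorem, there are pairwise disjoint sets $N_i'\subseteq N_i$, $i\in R$, each of size $f-L$. Choosing one column uniformly from each $N_i'$ gives a random cover of $R$ that uses no column with probability above $1/(f-L)$.

Hence the vector with all entries $1/(f-L)$ lies in $P(R)$. It follows that $z(\Pi)\le wL/(L-1)$, and for large $k$

$$z^*/z(\Pi)\ge\gamma(1-1/L)\ge\ln k-3\ln\ln k-2.\quad∥$$

The vector in (iii) does not depend on $R$. The bound therefore persists even if one intersects $P(R)$ over *all* sets $R$ of at most $2m/k$ rows.

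## 5. The Role of the Number of Columns

The term $\ln\ln n$ in Theorem 3.3 comes from a union bound, and the proof uses only one of the $k$ conjuncts. One might expect the term to vanish when the others are taken into account. We now show that it does not.

We need a single problem in which almost every partition behaves like the one in Example 2.2. Columns tailored to each partition are easy to supply. The difficulty is to keep columns meant for different partitions from combining into a cheap cover. We begin with a sparse design.

**Lemma 5.1.** Let $k\ge2$, $q\ge4$ and $v=(2kq)^{q+1}$. A set $H$ of $v$ points has $k$ partitions $\mathcal B_1,\dots,\mathcal B_k$ into *cells* of $q$ points, such that the union of any $t$ cells, $1\le t\le k$, has more than $(q-2)t$ points. Cells of different partitions are counted as distinct.

*Proof.* Choose the partitions uniformly and independently. Given $j<k$ cells of one partition, a further specified $q$-set is a cell of it with probability at most

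$$\binom{v-jq-1}{q-1}^{-1}\le(q-1)!\,(2/v)^{q-1}.$$

There are at most $v^{(q-2)t}$ sets of $(q-2)t$ points. Within one of them, a $q$-subset and a partition for it can be specified in at most $k(kq)^q/q!$ ways. So the probability that one of these sets contains $t$ cells is at most

$$\Big(v^{q-2}\cdot\frac{k(kq)^q}{q!}\cdot(q-1)!\,(2/v)^{q-1}\Big)^t=(4q^2)^{-t}.$$

The sum over $t$ is less than 1. ∥

**Theorem 5.2.** Let $k\ge2$, $q\ge4$ and $s\ge1$ be integers, and put $v=(2kq)^{q+1}$, $g=k(q-2)$. There is a problem with unit costs whose rows fall into at most $v^g$ *types*, with $k(q-3)s$ rows of each type, such that

(i) $\ln\ln n=O(kq^2\ln(kq)+\ln s)$;

(ii) $z^*\ge k(q-3)$;

(iii) $z(\Pi)\le q$ for every partition into $k$ blocks in which no block has more than $(q-2)s$ rows of any one type.

*Proof.* Take the design of Lemma 5.1. The types are the $g$-subsets $Y$ of $H$. There is a column $(h,Z)$ for every $h\in H$ and every set $Z$ of rows containing at most $s$ rows of each type. This column covers the rows of $Z$, and all rows whose type does not contain $h$.

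(i) This follows from $n\le v2^m$ and $m\le v^gkqs$.

(ii) Take $r<k(q-3)$ columns. Since $r\le g$, some type $Y$ contains the point $h$ of each of them. Each of these columns covers at most $s$ rows of type $Y$. As there are $k(q-3)s>rs$ such rows, the columns do not form a cover.

(iii) Consider a type $Y$. By Lemma 5.1 it contains fewer than $k$ cells, and any $t\ge1$ of them have more than $(q-2)t$ points in their union. By Hall's theorem the cells $B\subseteq Y$ have pairwise disjoint subsets $O(Y,B)\subseteq B$ of size $q-2$.

Let $\Pi=\{R_1,\dots,R_k\}$ be as stated. For every type $Y$, every $l$, and every cell $B\in\mathcal B_l$ contained in $Y$, distribute the rows of type $Y$ in $R_l$ among the points of $O(Y,B)$. There are at most $(q-2)s$ such rows, so we can give at most $s$ to each point.

Let $Z_h$ be the set of all rows given to $h$. For fixed $Y$, the point $h$ belongs to at most one set $O(Y,B)$. So $Z_h$ has at most $s$ rows of each type, and $(h,Z_h)$ is a column.

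For every $B\in\mathcal B_l$, the $q$ columns $(h,Z_h)$, $h\in B$, cover $R_l$. Indeed, take a row of $R_l$, of type $Y$. If $B\not\subseteq Y$, the row is covered by the column of any $h\in B\setminus Y$. If $B\subseteq Y$, the row was given to a point of $B$.

Now average these covers over the $v/q$ cells of $\mathcal B_l$. The result is the vector with value $q/v$ on each of the $v$ columns $(h,Z_h)$, and 0 elsewhere. It is the same vector for every $l$, so it lies in every $P(R_l)$. Its cost is $q$. ∥

We can now describe the worst case of random steps. Let $\Gamma(k,n)$ be the supremum of the expected ratio $z^*/z(\Pi)$, where $\Pi$ is a uniformly random partition into $k$ blocks of equal size. The supremum is over all problems with at most $n$ columns, $z^*>0$, and $m$ divisible by $k$.

**Corollary 5.3.** For $k\ge2$ we have $\Gamma(k,n)\le\min\{k,\ \ln k+\ln\ln n+6\}$. Furthermore:

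(i) $\Gamma(k,n)=(1+o(1))\ln k$ if $k\to\infty$ and $k\le n\le\exp(k^{o(1)})$.

(ii) $\lim_{n\to\infty}\Gamma(k,n)=k$ for every fixed $k$.

(iii) There are absolute constants $\delta>0$ and $n_0$ such that, for $n\ge\max\{k,n_0\}$,

$$\Gamma(k,n)\ge\delta\min\Big\{k,\ \ln k+\frac{\ln\ln n}{\ln\ln\ln n}\Big\}.$$

*Proof.* The upper bound follows from Lemma 2.1 and Theorem 3.3. The exceptional event adds at most 1 to the expectation, since the ratio never exceeds the number of columns. Statement (i) then follows from Theorem 4.2.

For the rest we use Hoeffding's inequality [11]: the number of successes in $T$ draws without replacement exceeds its mean by $u$ with probability at most $e^{-2u^2/T}$.

Suppose each of the $k$ blocks in Theorem 5.2 is a uniformly random set of prescribed size, with an expected number of at most $(q-5/2)s$ rows of each type. Taking $T=k(q-3)s$ and $u=s/2$, we find that the hypothesis in part (iii) of that theorem fails with probability at most

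$$k\,v^g\,e^{-s/(2kq)}.\tag{5.1}$$

(ii) For equal blocks the expected number is $(q-3)s$. Letting $s\to\infty$ gives $\lim_n\Gamma(k,n)\ge k(q-3)/q$. Now let $q\to\infty$.

(iii) Put $X=\ln\ln n$. If $\ln k>X/\ln X$, use Theorem 4.2 with $m=k$.

Otherwise let $k'=\lfloor\min\{k/2,\ \eta X/\ln X\}\rfloor$, where $\eta>0$ is a small constant. Since $\Gamma\ge1$, we may assume $k'\ge2$. Apply Theorem 5.2 with $k'$ in place of $k$, with $q=4$, and with $s=k\lceil8k'\ln(2k'v^g)\rceil$. The double logarithm of the number of columns is $O(k'\ln k'+\ln k)$. This is at most $X$ if $\eta$ is small and $n_0$ is large.

Merge the $k$ random blocks, in a fixed way, into $k'$ groups of at most $\lceil k/k'\rceil\le3k/(2k')$ blocks each. Merging does not decrease $z(\Pi)$. Each group has an expected number of at most $3s/2$ rows of each type, and (5.1), with $k'$ in place of $k$, is at most $1/2$. Hence the ratio is at least $k'/4$ with probability at least $1/2$, and $\Gamma(k,n)\ge k'/8$. ∥

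On the problems of Theorem 5.2, with $q$ and $s$ large, almost every partition into $k$ equal blocks leaves a ratio close to $k$. Yet Theorem 4.1 finds a balanced partition with ratio at most $\ln k+2$. The general upper and lower bounds on $\Gamma(k,n)$ can still differ by a factor of order $\ln\ln\ln n$, and we have not closed this gap.

## 6. An Illustration: Simple Plant Location

The argument of Section 3 also applies when the terms of the disjunctions carry costs of their own. Let $N$ be a set of plants with fixed costs $c_j\ge0$, and $M$ a set of customers with service costs $d_{ij}\ge0$. No triangle inequality is assumed. The problem is to minimize $\sum c_jy_j+\sum d_{ij}x_{ij}$ subject to

$$\bigvee_{j\in N}(y_j\ge1,\ x_{ij}\ge1),\qquad i\in M,$$

with the bounds $0\le x,y\le1$ in every conjunct. The hull-relaxation of this form has the value $z_{LP}$ of the familiar disaggregated formulation

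$$\sum_jx_{ij}=1,\qquad0\le x_{ij}\le y_j\le1.\tag{6.1}$$

Basic steps now partition the customers, and $z(\Pi)$ is defined as before.

**Theorem 6.1.** Fix the data and a hierarchy, permute the customers uniformly at random, and put $\nu=mn\ge3$. With probability at least $1-1/\nu$,

$$z^*\le(\ln k+\ln\ln\nu+6)\,z(\Pi_k)\qquad\text{for all }k.$$

*Proof.* Let $p_i=\min_j(c_j+d_{ij})$. For $0\le\tau<p_{\max}$ and $D\subseteq N$ put

$$V(\tau,D)=\{i\mid p_i>\tau,\text{ and }p_i-d_{ij}\le\tau\text{ for all }j\in D\}.$$

At most $m(n+1)\le\nu^2$ values of $\tau$ need to be distinguished.

Let $R$ be the image of a largest block at level $k$. By the Chernoff bound, which holds for sampling without replacement [11], a fixed set $V$ has $|V\cap R|<|V|/(2k)$ with probability at most $e^{-|V|/(8k)}$. Sum this over all $k$, $\tau$ and $D$ with $|V(\tau,D)|>8k(|D|+5)\ln\nu$. We find that, except with probability $e\nu^{-2}\le1/\nu$, all $k$, $\tau$ and $D$ satisfy

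$$|V(\tau,D)|\le2k\,|V(\tau,D)\cap R|+8k(|D|+5)\ln\nu.\tag{6.2}$$

Write $z=z(\Pi_k)$ and $d(i,C)=\min_{j\in C}d_{ij}$. As in Lemma 2.1, $p_{\max}\le z$, and some $C\subseteq N$ has $c(C)+\sum_{i\in R}d(i,C)\le z$.

Once the plants in $C$ are open, customer $i$ can be served at an additional cost of at most $\ell_i=\min\{p_i,d(i,C)\}$. This number is the length of the set of $\tau$ for which $i\in V(\tau,C)$. Since $p_i-d_{ij}\le c_j$, we have $V(\tau,C)=V(\tau,C_\tau)$, where $C_\tau=\{j\in C\mid c_j>\tau\}$. Integrating (6.2) with $D=C_\tau$ gives

$$\sum_{i\in M}\ell_i\le2k\sum_{i\in R}\ell_i+8k\ln\nu\,\big(c(C)+5p_{\max}\big)\le48kz\ln\nu.$$

Let $(\bar x,\bar y)$ be optimal for (6.1), and let $\lambda=\ln(48k\ln\nu)\ge1$. For each plant $j$ take an independent Poisson process of rate $\lambda$ on $[0,\bar y_j]$. Open the plants in $C$ and every plant whose process has a point.

Customer $i$ picks uniformly one of the points lying in the segments $[0,\bar x_{ij}]$, $j\in N$, and is served by the corresponding plant. These segments have total length 1. Hence plant $j$ is picked with probability at most $\bar x_{ij}$, and with probability $e^{-\lambda}$ there is no point to pick. In that case the customer is served at cost at most $\ell_i$.

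The expected total cost is at most

$$c(C)+\lambda z_{LP}+e^{-\lambda}\sum_{i\in M}\ell_i\le(\lambda+2)z,$$

and $2+\ln48<6$. ∥

Set covering is the special case in which each $d_{ij}$ is either 0 or prohibitively large. The lower bounds of Theorems 4.2 and 5.2 therefore apply to plant location as well.
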